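# Clamped Linear Separators Obey a Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting decision stumps produces an additive model. The tempered booster of Nock, Amid and Warmuth also outputs a second model, in which the running sum is clamped after every term. We ask how much interaction between features this operation can create. For independent features, we show that the largest mean interaction order of a clamped separator of $J$ stumps is $\Theta(J^{2/3})$, and that the exponent is the same for trees of any fixed size. For stumps, interactions of order at least $k$ carry variance $O(J/k^{3/2})$, and a margin $\theta$ limits the mean order to $O(\theta^{-2/3})$ whatever the number of terms. Both bounds are tight. We also determine, up to an absolute constant and at every error level, how many clamped stumps are needed for the parity of $n$ bits: $\Theta(n^{3/2})$ at constant error and $\Theta(n^2)$ at zero error. As a consequence, agnostic learning of clamped stumps on the uniform cube takes time $n^{O(J^{2/3})}$, and this exponent is optimal for statistical queries.

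## 1 Introduction

The size of the trees in a boosted ensemble is the usual way to control interactions between features. A sum of stumps is additive, and a sum of trees with $r$ splits couples at most $r$ features at a time [6].

The $t$-AdaBoost algorithm of Nock, Amid and Warmuth [12] returns such a sum together with a *progressively clamped* version, whose accumulator is pushed back into $[-\delta,\delta]$ after each addition. The clamped model has bounded range and enjoys the same training guarantee. It is, however, a different kind of function. Take $\delta=1$ and bits $x_1,x_2\in\{0,1\}$. The four terms $x_1,x_2,-x_1,-x_2$ have ordinary sum $0$ and clamped sum $-x_1x_2$.

**In this paper**, we determine how far this effect goes. Clamped stumps turn out to emulate any decision tree with a linear number of terms, so the size of the weak hypotheses no longer bounds the order of interactions. A model with $J$ stumps reads up to $J$ features and could conceivably couple a constant fraction of them. We prove that the right order is $J^{2/3}$. The upper bound holds for all coefficients, all clamping levels and all product distributions, and its exponent does not change when stumps are replaced by trees of fixed size.

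Boosting theory often measures an ensemble by its margin instead of its length [17], and the standard target on which boosted stumps fail is parity. Each suggests a finer version of the question.

**In this paper**, we settle both for stumps. A margin $\theta$ allows mean interaction order $\Theta(\theta^{-2/3})$. Approximating the parity of $n$ bits with error $\varepsilon<1/2$ takes
$$\Theta\Big(n+\min\big\{n^2,\ (1-2\varepsilon)\,n^{3/2}\sqrt{\log(1/\varepsilon)}\big\}\Big)$$
terms. The Appendix starts with a primer on interaction decompositions and then gives the proofs.

## 2 Related work

Clamping after each boosting round appears in Feldman's agnostic booster [5] as well as in [12]. Both works analyze the convergence of an algorithm. We know of no earlier bound on the interactions of the resulting models, beyond counting the features they read.

Two known ideas locate these models. The first is the duality between reflecting and absorbing barriers [18]. It turns a clamped sum into an early-exit classifier of the kind used in WaldBoost [19], and hence into a decision list of threshold functions. Lower bounds for lists of halfspaces are known in terms of length [4] and of label alternations [16]. They charge one unit per halfspace or per alternation, so for parity they cannot exceed $O(n)$. The second idea is the max-min string of Hanin and Sellke [8], which our constructions implement with one accumulator. Our extremal function is the classical one that agrees with parity on the middle layers of the cube [1, 7].

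On the cube, mean interaction order is average sensitivity. Gotsman and Linial [7] conjectured that a polynomial threshold function of degree $r$ on $N$ bits has average sensitivity $O(r\sqrt N)$. Kane [10] proved the bound $\sqrt N(\log N)^{O(r\log r)}2^{O(r^2\log r)}$, and a recent preprint [14] obtains $8r\sqrt N$. The closest result to ours is Kane's bound $O(\sqrt{N\log k})$ for a union of $k$ halfspaces [11], whose telescoping inequality we use. That bound covers one run of equal labels in a decision list. A clamped sum can have order $J$ runs, and adding the bound over them is worse than counting features. Our new ingredient is a dyadic charging argument, which exploits the fact that consecutive tests differ by a single weak hypothesis.

## 3 Definitions

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n$ carry a product distribution, and let $[n]=\{1,\dots,n\}$. All functions on $\mathcal X$ are bounded and measurable. We set $\operatorname{sign}(0)=1$ and $\mathrm{cl}_\delta(z)=\min\{\delta,\max\{-\delta,z\}\}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

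**Definition 1** ([12]). Given $\delta>0$ and terms $v_j=\alpha_jh_j$, $j\in[J]$, let
$$z_0=0,\qquad z_j=\mathrm{cl}_\delta(z_{j-1}+v_j).$$
The *clamped sum* is $H=z_J$, the *clamped separator* is $\operatorname{sign}H$, and their *length* is $J$.

The *arity* is $r$ if every term depends on at most $r$ features. Stumps, constants and all other univariate functions have arity 1, and trees with $r$ splits have arity $r$. In [12] one has $\delta=1/(1-t)$. Rescaling the coefficients shows that the set of separators does not depend on $\delta$.

Write $F=\sum_{S\subseteq[n]}F_S$ for the orthogonal ANOVA decomposition of $F$, and put
$$\mathrm I(F)=\sum_S|S|\,\|F_S\|_2^2,\qquad \mathrm T_k(F)=\sum_{|S|\ge k}\|F_S\|_2^2 .$$
For a $\pm1$-valued function the squared norms sum to one, so we call $\mathrm I$ the *mean interaction order*.

## 4 Clamped summation as an early-exit rule

A clamped sum is easiest to understand backwards. Let $S_l=v_J+\dots+v_{J-l+1}$ be the ordinary sum of the last $l$ terms, with $S_0=0$. Put $\delta_l=\delta$ for $l<J$ and $\delta_J=0$. For a level $a\in(-\delta,\delta]$ and $l\in[J]$, define
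$$g^a_l(x)=\begin{cases}+1&\text{if } S_l(x)\ge a+\delta_l,\\ -1&\text{if } S_l(x)<a-\delta_l,\\ 0&\text{otherwise.}\end{cases}\tag{1}$$
The *exit time* $\tau^a(x)$ is the first $l$ with $g_l^a(x)\ne0$. It exists because $g_J^a$ never vanishes.

**Theorem 1.** *For all $x$, $\operatorname{sign}(H(x)-a)=g^a_{\tau^a(x)}(x)$.*

(Proof in Appendix, Section II.1.) The upper bounds in Theorems 2 and 3 and the lower bound in Theorem 5 use only that $g^a_l$ is a nondecreasing function of $S_l$. They therefore hold for additive early-exit classifiers with arbitrary exit thresholds at every stage.

The next lemma, proved in the same section, shows that there is something to bound.

**Lemma 1.** *A binary decision tree with $L$ leaves, depth $D$ and leaf values in $[-1,1]$ equals a clamped sum of length $6L-3$ with $\delta=2D+1$. Each term is a constant or a stump on one of the tree's tests.*

In particular, clamped stumps represent every Boolean function.

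## 5 Interactions in clamped separators

**The general bound.** Let $\Gamma=\Gamma(r,J)$ be the least number such that $\mathrm I(\operatorname{sign}P)\le\Gamma\sqrt N$ for every polynomial $P$ of degree at most $r$ in $N\le rJ$ uniform bits.

**Theorem 2.** *Under any product distribution, a clamped separator $f$ of length $J$ and arity $r$ satisfies*
$$\mathrm I(f)\le C\,(\Gamma rJ)^{2/3}.$$
*For all $r,J\ge1$, some such separator on a uniform cube has $\mathrm I(f)\ge c\,rJ^{2/3}$.*

(Proof in Appendix, Section II.2.)

**Case $r=1$:** the classical bound for halfspaces [7, 13] gives $\Gamma=1$. The extremal order is $\Theta(J^{2/3})$, against $\Theta(J^{1/2})$ for the sign of an ordinary sum.

**Case $r>1$:** for fixed $r$, Kane's theorem [10] makes $\Gamma$ at most polylogarithmic in $J$, so the exponent is again $2/3$. The bound $\Gamma\le8r$ of [14] sharpens this to $\mathrm I(f)\le Cr^{4/3}J^{2/3}$. We use [14] nowhere else.

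To see where the exponent comes from, cut the terms into windows of length $\Delta$. An input that exits in a window may be sensitive to all of the roughly $\Delta$ features read there. In the features it does not read, the window behaves like two ordinary separators. Summing over dyadic scales bounds the contribution of these features by about $J/\sqrt\Delta$. The two quantities balance at $\Delta=J^{2/3}$.

**The full profile for stumps.** Markov's inequality would give $\mathrm T_k(f)\le CJ^{2/3}/k$. The true decay is faster.

**Theorem 3.** *Under any product distribution, a clamped separator $f$ of length $J$ and arity 1 satisfies*
$$\mathrm T_k(f)\le C\,J/k^{3/2}\qquad(k>0).$$
*For every integer $1\le k\le J/28$, some such separator on a uniform cube has $\mathrm T_k(f)\ge c\min\{1,J/k^{3/2}\}$.*

(Proof in Appendix, Section II.3.) A halfspace on the cube has $\mathrm T_k=O(k^{-1/2})$ regardless of $J$ [15, 13], so most of its variance stays at bounded order. Clamping can move a constant fraction of it to order $J^{2/3}$.

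**Margins.** With small learning rates, $J$ overstates the complexity of an ensemble. Let $V=\sum_j\|v_j\|_\infty>0$, and consider the score truncated at normalized margin $\theta\in(0,1]$:
$$H_\theta=\mathrm{cl}_1\big(H/(\theta V)\big).$$
It equals $\operatorname{sign}H$ wherever $|H|\ge\theta V$.

**Theorem 4.** *Under any product distribution, a clamped sum of arity 1 and any length satisfies $\mathrm I(H_\theta)\le C\theta^{-2/3}$. For every $\theta\in(0,1]$, some such sum on a uniform cube has $|H|\ge\theta V$ everywhere and $\mathrm I(\operatorname{sign}H)\ge c\,\theta^{-2/3}$.*

(Proof in Appendix, Section II.4.)

## 6 The number of clamped stumps needed for parity

Let $\chi(x)=x_1\cdots x_n$ on the uniform cube $\{-1,1\}^n$. Let $J(n,\varepsilon)$ be the least length of a clamped separator $f$ of arity 1 with $\Pr(f\ne\chi)\le\varepsilon$.

**Theorem 5.** *Uniformly in $n\ge1$ and $\varepsilon\in[0,1/2)$,*
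$$J(n,\varepsilon)=\Theta\Big(n+\min\big\{n^2,\ (1-2\varepsilon)\,n^{3/2}\sqrt{\log(1/\varepsilon)}\big\}\Big),$$
*where the minimum is $n^2$ for $\varepsilon=0$.*

(Proof in Appendix, Section II.5.) Theorem 2 alone gives at best a lower bound of order $n^{3/2}$. To reach $n^2$, we show that the set of inputs that have already exited must grow slowly, even while it is exponentially small.

The bound is specific to clamping and fails for general monotone accumulators. If we add $n$ bits from $\{0,1\}$, apply $z\mapsto2\lfloor z/2\rfloor$ once and subtract the bits, we obtain parity with $2n$ terms.

## 7 Discussion: learning clamped separators

The guarantee in [12, Theorem 2] bounds the empirical risks of the clamped and the ordinary sum by the same quantity. It therefore never certifies a gain from the interactions studied here. Our results give the cost of competing with the *best* clamped separator.

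**Corollary 1.** *On the uniform cube $\{-1,1\}^n$, clamped separators of length $J$ and arity 1 are agnostically learnable to excess error $\varepsilon$ in time $\mathrm{poly}(n^k,1/\varepsilon)$, where $k=O((J/\varepsilon^2)^{2/3})$. For $\varepsilon=1/8$ and $n\ge J\ge C$, every agnostic statistical query learner needs $n^{\Omega(J^{2/3})}$ queries or tolerance $n^{-\Omega(J^{2/3})}$.*

*Proof.* If every function in a class is within $L^2$ distance $\varepsilon$ of a polynomial of degree $k$, then $L^1$ polynomial regression achieves excess error $O(\varepsilon)$ in time $\mathrm{poly}(n^k,1/\varepsilon)$ [9]. Theorem 3 supplies $k$.

Conversely, let $k=\lfloor cJ^{2/3}\rfloor$ with $c\le1$ small. By Theorem 5, each parity of $k$ features is within error $1/4$ of the class. The learner therefore learns each of these parities to error $3/8$. There are $M=\binom nk\ge n^{k/3}$ of them. For large $M$, learning $M$ pairwise orthogonal functions to this error requires $\Omega(M^{1/3})$ queries when the tolerance is at least $M^{-1/3}$ [3]. ∎

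## 8 Conclusion

Progressive clamping makes sums of stumps universal, and the interaction order it creates grows as the two-thirds power of the length or of the inverse margin.

These are statements about the model class under independent features. They do not say how much interaction $t$-AdaBoost creates on a given dataset. Theorems 3 to 5 are proved for arity 1 only, and in Theorem 2 the dependence on the arity remains between $r$ and $r^{4/3}$. It also remains open to design a booster that uses these interactions deliberately. Corollary 1 suggests that an efficient one will need assumptions on the target.

# Appendix

Section I reduces our statements to the cube. Sections II.1 to II.5 prove Theorems 1 to 5 in order. Lemmas stated here carry letters.

## I A short primer on interaction decompositions

The following facts are in [13, Chapters 2 and 8]. If $x'$ is obtained from $x$ by independently keeping each coordinate with probability $p$ and resampling it otherwise, then
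$$\mathbb E F(x)F(x')=\sum_Sp^{|S|}\|F_S\|_2^2.\tag{2}$$

On the uniform cube, $F_S=\hat F(S)\prod_{i\in S}x_i$. Let $x^i$ be $x$ with bit $i$ flipped, and set
$$D_iF(x)=\tfrac12\big(F(x)-F(x^i)\big),\qquad \partial_i(F)=\Pr\big(F(x)\ne F(x^i)\big).$$
Then $\mathrm I(F)=\sum_i\|D_iF\|_2^2$. For $\pm1$-valued $f$, call $(x,i)$ *sensitive* if $f(x)\ne f(x^i)$, and let $s(x)$ count such $i$. We have
$$sf=\sum_iD_if=\sum_S|S|f_S,\qquad \mathbb Es=\mathrm I(f),\qquad \mathbb Es^2=\sum_S|S|^2\hat f(S)^2.\tag{3}$$

The next lemma is a standard symmetrization (compare [2]).

**Lemma A.** *Let $X,X'$ be independent draws from $\mathcal X$. For $e\in\{-1,1\}^n$, let $X^e$ take coordinate $i$ from $X$ if $e_i=1$ and from $X'$ otherwise. Put $G(e)=F(X^e)$. Then*
$$\mathrm I(F)=2\,\mathbb E\,\mathrm I(G),\qquad \mathrm T_k(F)\le2\,\mathbb E\,\mathrm T_{k/2}(G).$$

*Proof.* Keeping $e_i$ with probability $p$ keeps $X^e_i$ with probability $(1+p)/2$, and otherwise replaces it by an independent copy. By (2),
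$$\mathbb E\sum_Sp^{|S|}\hat G(S)^2=\sum_S\Big(\frac{1+p}2\Big)^{|S|}\|F_S\|_2^2.$$
Comparing coefficients, the mass of $F$ at order $q$ is spread over the orders of $G$ according to $\mathrm{Bin}(q,1/2)$. This variable has mean $q/2$ and is at least $q/2$ with probability at least $1/2$. ∎

The substitution $x=X^e$ preserves length and arity and does not increase $\sum_j\|v_j\|_\infty$. From Section II.2 on, we therefore work on the uniform cube.

## II Supplementary material on proofs

### II.1 Proofs of Theorem 1 and Lemma 1

For $b\in(-\delta,\delta]$, we have $\mathrm{cl}_\delta(z)\ge b$ if and only if $z\ge b$. Put $a_l=a-S_l$ and $\tau=\tau^a$. By (1), $a_l\in(-\delta,\delta]$ for $0\le l<\tau$. Induction on $l$ gives
$$H\ge a\iff z_{J-l}\ge a_l\qquad(0\le l\le\tau).$$
If $\tau<J$ and $g^a_\tau=1$, then $a_\tau\le-\delta$ and the right side holds. If $\tau<J$ and $g^a_\tau=-1$, then $a_\tau>\delta$ and it fails. If $\tau=J$, it reads $S_J\ge a$. This proves Theorem 1.

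For Lemma 1, let $N_\nu(x)$ count the branch conditions that $x$ violates on the path from the root to the node $\nu$. If leaf $\lambda$ has value $y_\lambda$, the tree computes $\min_\lambda(y_\lambda+2N_\lambda)$.

Traverse the tree depth first. At node $\nu$ we keep the accumulator equal to $M-2N_\nu\in[-\delta,1]$, where $M$ is the minimum of $1$ and of $y_\lambda+2N_\lambda$ over the leaves processed so far.

- Start with the constant term $1$.
- To descend an edge, subtract twice the indicator that its condition is violated. To ascend it, add this back.
- At a leaf $\lambda$, add $\delta-y_\lambda$ and then $y_\lambda-\delta$. This maps $z$ to $\min\{z,y_\lambda\}$, which updates $M$ correctly.

On returning to the root, the accumulator equals the tree. The number of terms is $1+2(2L-2)+2L=6L-3$. ∎

### II.2 Proof of Theorem 2

#### II.2.1 Windows

Fix a level $a$, drop it from the notation, and let $f=\operatorname{sign}(H-a)$. A *window* is an interval $W\subseteq[J]$ of backward times. Let $g_W(x)$ be the first nonzero value among $(g_l(x))_{l\in W}$, or $0$ if there is none. This definition ignores whether $x$ exited before $W$. Let $A_W=\{g_W\ne0\}$.

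The value $g_W$ is positive, zero or negative together with $\sum_{l\in W}2^{-l}g_l$. Hence
$$g_W\text{ is a nondecreasing function of the vector }(g_l)_{l\in W}.\tag{4}$$

Call $(x,i)$ *leading* if $g_W(x)\ne g_W(x^i)$ for every window $W$ containing $\tau(x)$.

**Lemma B.** *A sensitive pair $(x,i)$ with $\tau(x)\le\tau(x^i)$ is leading.*

*Proof.* Let $\tau(x)\in W$. Neither point exits before $W$. So $g_W(x)=f(x)$, while $g_W(x^i)\in\{0,f(x^i)\}$. ∎

Let $R(W)$ be the set of features read by the terms $v_{J-l+1}$, $l\in W$.

**Lemma C.** *If $I\subseteq R([J])\setminus R(W)$, then $\sum_{i\in I}\partial_i(g_W)\le2\Gamma\sqrt{|I|}$.*

*Proof.* Fix all bits outside $I$ and let $l_0=\min W$. Each difference $S_l-S_{l_0}$, $l\in W$, is now constant. By (1) and (4), $g_W$ is a nondecreasing function of the single polynomial $S_{l_0}$, which has degree at most $r$. Thus $\{g_W\ge0\}$ and $\{g_W=1\}$ define polynomial threshold functions of degree at most $r$. Whenever $g_W$ changes, one of them changes. Apply the definition of $\Gamma$ and average over the fixed bits. ∎

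#### II.2.2 Dyadic charging

Fix $m\ge0$ with $2^m\le J$. For $0\le d\le m$, the windows of depth $d$ are
$$\{l:\ (q-1)J2^{-d}<l\le qJ2^{-d}\},\qquad q\in[2^d].$$
Each has at most $2J2^{-d}$ elements. They form a binary tree, whose leaves are the windows of depth $m$. Write $W^\uparrow$ for the parent of $W$.

Let $(x,i)$ be leading with $i\in R([J])$. Following the windows that contain $\tau(x)$ down from the root, we find that one of two cases holds:

- **(a)** $i\in R(W)$ for the leaf $W$ containing $\tau(x)$;
- **(b)** some window $W\ni\tau(x)$ of positive depth has $i\in R(W^\uparrow)\setminus R(W)$ and $g_W(x)\ne g_W(x^i)$.

The features in $R(W^\uparrow)\setminus R(W)$ are read in the sibling of $W$, so there are at most $2rJ2^{-d}$ of them at depth $d$. By Lemma C, the expected number of indices $i$ in case (b) is at most
$$\sum_{d=1}^m2^d\cdot2\Gamma\sqrt{2rJ2^{-d}}\le10\,\Gamma\sqrt{rJ2^m}.\tag{5}$$
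For each $x$, at most $2rJ2^{-m}$ indices are in case (a).

Every sensitive pair has $i\in R([J])$. By Lemma B, at least half of the sensitive pairs are leading. Therefore
$$\mathrm I(f)\le4rJ2^{-m}+20\,\Gamma\sqrt{rJ2^m}.$$

Put $M=(rJ/\Gamma^2)^{1/3}$. Parity on $r$ bits shows that $\Gamma\ge\sqrt r$, so $M\le J$. If $M\ge1$, choose $M/2<2^m\le M$ to obtain the upper bound. If $M<1$, then $\mathrm I(f)\le rJ\le(\Gamma rJ)^{2/3}$ directly.

#### II.2.3 A matching construction

Let $|x|$ be the number of coordinates equal to $-1$. For $w\in[n]$, let $\{b,\dots,b+w-1\}$ consist of $w$ most central values of $\mathrm{Bin}(n-1,1/2)$, and let $\beta$ be their total probability. Then
$$\beta\ge\min\Big\{\frac34,\frac w{4\sqrt n}\Big\},\qquad 1-\beta\le2e^{-w^2/(2n)},\qquad \beta=1\ \text{ if }w=n.\tag{6}$$
The first bound holds because, by Chebyshev's inequality, at most $3\sqrt n$ values carry mass at least $3/4$, and the central values are the heaviest. The second is Hoeffding's inequality, since every omitted value is at least $w/2$ from the mean.

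**Lemma D.** *There is a clamped sum $H$ of stumps and constants, of length at most $7nw$, with $V\le1+10nw$ and $|H|\ge1/2$, whose sign is*
$$f_{n,w}(x)=(-1)^{\min\{b+w,\ \max\{b,|x|\}\}}.$$
*Moreover, $\mathrm I(f_{n,w})=n\beta$ and $\mathbb E f_{n,w}\chi=\beta$.*

*Proof.* Let $P_j=(-1)^j(|x|-j+\frac12)$. Start from the constant $G=(-1)^b$. For $j=b+1,\dots,b+w$, replace $G$ by $\max\{G,P_j\}$ if $j$ is even and by $\min\{G,P_j\}$ if $j$ is odd. This sets the sign to $(-1)^j$ on $\{|x|\ge j\}$ and preserves it elsewhere. Throughout, $\frac12\le|G|\le n$.

Take $\delta=3n$. The two terms $(\delta,-\delta)$ map the accumulator $z$ to $\min\{z,0\}$, and $(-\delta,\delta)$ map it to $\max\{z,0\}$. To perform step $j$, subtract $P_j$, apply the appropriate pair, and add $P_j$ back. Here $P_j$ is written as a constant followed by $n$ stumps. Its partial sums lie in $[-n,n]$, so no other clamping occurs. A step uses $2n+4$ terms of total weight at most $10n$.

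An edge between layers $j-1$ and $j$ is sensitive exactly when $b<j\le b+w$. Thus $\partial_i(f_{n,w})=\beta$ for each $i$. At both ends of such an edge $f_{n,w}=\chi$, so $\mathbb Ef_{n,w}\chi=\mathbb E\chi D_1f_{n,w}=\beta$. ∎

With $w=\lceil\sqrt n\rceil$, the length is at most $14n^{3/2}$ and $\mathrm I\ge n/4$. Take $n=\lfloor(J/14)^{2/3}\rfloor$ if $J\ge14$, take $f=x_1$ otherwise, and pad with zero terms. Replacing each bit by the parity of $r$ fresh bits gives arity $r$ and multiplies $\mathrm I$ by $r$. ∎

### II.3 Proof of Theorem 3

#### II.3.1 The boundary of a window

From now on the arity is 1, so $S_l=c_{l0}+\sum_ic_{li}x_i$. Let $\sigma_{li}=\operatorname{sign}c_{li}$. Consecutive vectors $\sigma_l$ differ in at most one coordinate. The function $\psi(u)=u\sqrt{\log(e/u)}$, with $\psi(0)=0$, increases from $0$ to $1$ on $[0,1]$.

**Lemma E.** *Let $W$ be a window, $I\subseteq[n]$ and $u=\Pr(A_W)$.*

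*(i) If $\sigma_{li}$ is constant over $l\in W$ for each $i\in I$, then $\sum_{i\in I}\partial_i(g_W)\le C\sqrt{|I|}\,\psi(u)$.*

*(ii) For any $I$, $\sum_{i\in I}\partial_i(\mathbf 1_{A_W})\le C\sqrt{|I|+|W|}\,\psi(u)$.*

*Proof.* We may assume $u>0$. Let $Y_1,\dots,Y_M$ be linear forms in $x$ whose coefficient vectors have squared norm at most $v$. For $\lambda>0$, Jensen's inequality gives
$$\mathbb E\big[\max_q|Y_q|\ \big|\ A_W\big]\le\lambda^{-1}\log\big(2Me^{\lambda^2v/2}/u\big).$$
Optimizing $\lambda$,
$$\mathbb E\,\mathbf 1_{A_W}\max_q|Y_q|\le u\sqrt{2v\log(2M/u)}.\tag{7}$$
Put $Z_l=\sum_{i\in I}\sigma_{li}x_i$ and $l_0=\min W$.

(i) By (4), $g_W$ is nondecreasing in $\sigma_{l_0i}x_i$ for each $i\in I$. Thus
$$\partial_i(g_W)\le\mathbb E|g_W(x)-g_W(x^i)|=2\,\mathbb E\,g_W\sigma_{l_0i}x_i.$$
The sum over $I$ is at most $2\,\mathbb E\mathbf 1_{A_W}|Z_{l_0}|$, and (7) applies.

(ii) We use Kane's inequality [11]. If $\mathbf 1_B$ is nondecreasing in $\sigma x_i$, where $\sigma=\pm1$, then for every set $U$,
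$$\partial_i(\mathbf 1_{U\cup B})-\partial_i(\mathbf 1_U)\le2\,\mathbb E\,\mathbf 1_{B\setminus U}\,\sigma x_i.\tag{8}$$
To verify it, take an edge $\{x^-,x^+\}$ in direction $i$ with $\sigma x_i^\pm=\pm1$. We claim that adding $B$ raises the indicator that the edge is cut by at most $\mathbf 1_{B\setminus U}(x^+)-\mathbf 1_{B\setminus U}(x^-)$. This is clear if $B\setminus U$ contains neither endpoint, both, or only $x^+$. If it contains only $x^-$, then $x^+\in B$ and hence $x^+\in U$. The edge was then cut and no longer is. Averaging over edges gives (8).

The set $A_W$ is the union over $l\in W$ of the halfspaces $\{g_l=1\}$ and $\{g_l=-1\}$, oriented by $\sigma_l$ and $-\sigma_l$ respectively. Add them one at a time and apply (8). The newly added sets are disjoint, so
$$\sum_{i\in I}\partial_i(\mathbf 1_{A_W})\le2\,\mathbb E\,\mathbf 1_{A_W}\max_{l\in W}|Z_l|.$$

We bound the maximum by chaining. Choose $q$ with $|W|\le2^q<2|W|$, and let $\pi_p(l)=l_0+2^{q-p}\lfloor(l-l_0)/2^{q-p}\rfloor$. Then
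$$Z_l=Z_{l_0}+\sum_{p=1}^q\big(Z_{\pi_p(l)}-Z_{\pi_{p-1}(l)}\big).$$
At level $p$ there are at most $2^p$ distinct differences, each of squared norm at most $4\cdot2^{q-p}$. By (7),
$$\mathbb E\,\mathbf 1_{A_W}\max_l|Z_l|\le\psi(u)\Big(\sqrt{2|I|}+\sum_{p=1}^q\sqrt{8(p+1)2^{q-p}}\Big)\le C\sqrt{|I|+|W|}\,\psi(u).\qquad∎$$

#### II.3.2 The tail of the sensitivity

**Lemma F.** *For every $\lambda>0$, $\mathbb E(s-\lambda)_+\le CJ/\sqrt\lambda$.*

*Proof.* Since $s\le J$, we may assume $4\le\lambda<J$. Take the least $m$ with $2J2^{-m}\le\lambda$. Then $2^m<4J/\lambda\le J$, and we use the windows of Section II.2.2.

Call a sensitive pair $(x,i)$ *local* if $\tau(x)$ and $\tau(x^i)$ lie in the same leaf $W$ and $i\in R(W)$. Each $x$ has at most $\lambda$ local pairs, so it suffices to count the other sensitive pairs. By symmetry, at the cost of a factor 2, we count those with $\tau(x)\le\tau(x^i)$. These are leading.

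Case (b) contributes at most $10\sqrt{J2^m}$ by (5). In case (a) the pair is not local, so $x^i$ exits after the leaf $W$. Hence $x\in A_W$ and $x^i\notin A_W$. Lemma E(ii) with $I=R(W)$ bounds this contribution by $C\sqrt\lambda$ per leaf. Both totals are $O(J/\sqrt\lambda)$. ∎

#### II.3.3 From sensitivity to interactions

Applying Lemma F at $\lambda/2$ gives $\Pr(s>\lambda)\le CJ\lambda^{-3/2}$. Consequently,
$$\mathbb Es^2\mathbf 1_{s\le k}\le\int_0^k2\lambda\Pr(s>\lambda)\,d\lambda\le CJ\sqrt k,\qquad \mathbb Es\mathbf 1_{s>k}\le2\,\mathbb E\Big(s-\frac k2\Big)_+\le\frac{CJ}{\sqrt k}.\tag{9}$$

We split the derivatives as in real interpolation. Let
$$q_i=D_if\cdot\mathbf 1\{\max(s(x),s(x^i))>k\},\qquad p=\sum_i(D_if-q_i).$$
Then $|p|\le s\mathbf 1_{s\le k}$ and $\sum_i\|q_i\|_2^2\le2\,\mathbb Es\mathbf 1_{s>k}$. Since $q_i(x^i)=-q_i(x)$, the coefficient $\hat q_i(S)$ vanishes unless $i\in S$. By (3),
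$$|S|\hat f(S)=\hat p(S)+\sum_{i\in S}\hat q_i(S).$$
For $|S|\ge k$, Cauchy–Schwarz gives $\hat f(S)^2\le2k^{-2}\hat p(S)^2+2k^{-1}\sum_i\hat q_i(S)^2$. Summing over $S$ and using (9) yields $\mathrm T_k(f)\le CJ/k^{3/2}$.

#### II.3.4 Tightness

Take $f=f_{n,w}$ with $n=4k$ and $w=\min\{n,\lfloor J/(7n)\rfloor\}\ge1$. On a sensitive edge between layers $j-1$ and $j$, the endpoints have sensitivities at least $n-j+1$ and $j$. Their average exceeds $n/2$, so $\mathbb Es^2\ge\frac n2\mathbb Es$.

On the other hand, (3) gives $\mathbb Es^2\le k\,\mathbb Es+n^2\,\mathrm T_k(f)$. Since $\mathbb Es=n\beta$, we get $\mathrm T_k(f)\ge\beta/4$. By (6), this is at least $c\min\{1,J/k^{3/2}\}$. ∎

### II.4 Proof of Theorem 4

We use only that $\sum_j\|v_j\|_\infty\le V$, so Lemma A applies. For $a\in\mathbb R$ and $\eta>0$, define
$$N(a,\eta)=\sum_i\Pr\big(H(x)\ge a+\eta,\ H(x^i)<a\big).$$

**Lemma G.** $N(a,\eta)\le C(V/\eta)^{2/3}$.

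*Proof.* Put $K=2V/\eta$. Since $|H|\le\min\{\delta,V\}$, we may assume $-\delta<a<a+\eta\le\delta$ and $K\ge1$. Choose $m\ge0$ with $K^{1/3}/2<2^m\le K^{1/3}$.

*Step 1: windows of equal weight.* Replacing a term $v$ by the consecutive terms $\lambda v$ and $(1-\lambda)v$, with $\lambda\in[0,1]$, leaves $H$ unchanged, because at each $x$ both move the accumulator in the same direction. After finitely many such splits, there is a binary tree of windows of depth $m$ in which each window of depth $d$ has total weight at most $V2^{-d}$. For this proof, redefine
$$R(W)=\Big\{i\in[n]:\ \sum_{l\in W}|c_{li}-c_{l-1,i}|\ge\eta/2\Big\}.$$
Then $|R(W)|\le K2^{-d}$ at depth $d$.

*Step 2: counting at one level.* Fix a level, and call a leading pair $(x,i)$ *strong* if $|c_{\tau(x),i}|>\eta/2$. A strong pair has $i\in R([J])$ because $c_{0i}=0$. It therefore falls under case (a) or (b) of Section II.2.2.

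Case (a) accounts for at most $K2^{-m}$ indices for each $x$. In case (b), $c_{li}$ varies by less than $\eta/2$ over $W$, so it keeps its sign there. Apply Lemma E(i) to the set of those $i\in R(W^\uparrow)$ for which $\sigma_{li}$ is constant on $W$. The expected number of indices $i$ with $(x,i)$ strong is thus at most
$$K2^{-m}+C\sum_{d=1}^m2^d\sqrt{K2^{1-d}}\le CK^{2/3}.$$

*Step 3: every large jump gives a strong pair.* Let $y=x^i$, with $H(x)\ge a+\eta$ and $H(y)<a$. Put $p=\tau^{a+\eta}(x)$ and $q=\tau^a(y)$. By (1) and (4), $g_W^{a+\eta}\le g_W^a$ for every $W$.

Suppose $p\le q$. Then $S_p(x)\ge a+\eta+\delta_p$ and $S_p(y)<a+\delta_p$, so $|c_{pi}|>\eta/2$. For every $W\ni p$,
$$g_W^{a+\eta}(y)\le g_W^a(y)\le0<g_W^{a+\eta}(x).$$
Hence $(x,i)$ is strong at level $a+\eta$.

Suppose $q<p$. Then $S_q(y)<a-\delta_q$ and $S_q(x)\ge a+\eta-\delta_q$, so $|c_{qi}|>\eta/2$. For every $W\ni q$,
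$$g_W^a(x)\ge g_W^{a+\eta}(x)\ge0>g_W^a(y).$$
Hence $(y,i)$ is strong at level $a$. Step 2, applied at the two levels, proves the lemma. ∎

Let $\rho=\theta V$ and $G=\mathrm{cl}_\rho(H)$. If $G(x)>G(y)$, the pairs $(a,\eta)$ with $G(y)<a<a+\eta\le G(x)$ have area $(G(x)-G(y))^2/2$. Each of them satisfies $H(y)<a$ and $H(x)\ge a+\eta$. Therefore
$$\mathrm I(G)=\frac12\sum_i\mathbb E\big(G(x)-G(x^i)\big)_+^2\le\int_{-\rho}^{\rho}\int_0^{2\rho}N(a,\eta)\,d\eta\,da\le CV^{2/3}\rho^{4/3}.$$
Dividing by $\rho^2$ gives the upper bound.

For the lower bound, Lemma D with $w=\lceil\sqrt n\rceil$ has $V\le21n^{3/2}$, $|H|\ge1/2$ and $\mathrm I(\operatorname{sign}H)\ge n/4$. Take $n=\lfloor(42\theta)^{-2/3}\rfloor$ if $\theta\le1/42$, and $H=x_1$ otherwise. ∎

### II.5 Proof of Theorem 5

#### II.5.1 Upper bound

The separator $f_{n,w}$ has length at most $7nw$ and error $(1-\beta)/2$. By (6), it suffices to take
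$$w=\min\{n,\lceil4(1-2\varepsilon)\sqrt n\rceil\}\ \text{ if }\varepsilon\ge\tfrac18,\qquad w=\min\{n,\lceil\sqrt{2n\log(1/\varepsilon)}\rceil\}\ \text{ if }\varepsilon<\tfrac18,$$
with $w=n$ for $\varepsilon=0$.

#### II.5.2 A growth inequality

Let $f$ have length $J$ and error at most $\varepsilon<1/2$. A function that ignores a bit has error $1/2$, so $J\ge n$. This settles bounded $n$, and we assume that $n$ is large.

Cut $[J]$ into consecutive windows $W_1,\dots,W_T$ of length at most $n/2$, with $T\le4J/n$. Put
$$f_j=f\cdot\mathbf 1\{\tau\in W_j\},\qquad u_j=\Pr(\tau\in W_1\cup\dots\cup W_j).$$
Then $\Pr(A_{W_j})\le u_j$ and $u_T=1$. Let $I_j$ be the set of features not read in $W_j$, so that $|I_j|\ge n/2$.

For each $i$, we have $\mathbb Ef_j\chi=\mathbb E\chi D_if_j\le\partial_i(f_j)$. Averaging over $i\in I_j$ gives, for each $b\in[T]$,
$$u_b-2\varepsilon\le\sum_{j\le b}\mathbb Ef_j\chi\le\frac2n\sum_{j\le b}\sum_{i\in I_j}\partial_i(f_j).\tag{10}$$

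Consider an edge counted on the right. If its endpoints exit in the same window $W_j$, it is counted once, and $g_{W_j}$ changes along it. If they exit in different windows, it is counted at most twice. In that case $\mathbf 1_{A_{W_j}}$ changes along it for the earlier of the two windows, which has $j\le b$. So the double sum in (10) is at most
$$\sum_{j\le b}\Big(\sum_{i\in I_j}\partial_i(g_{W_j})+2\sum_{i\in[n]}\partial_i(\mathbf 1_{A_{W_j}})\Big)\le C\sqrt n\sum_{j\le b}\psi(u_j),$$
by the two parts of Lemma E. With $\kappa=C/\sqrt n$, we obtain
$$u_b\le2\varepsilon+\kappa\sum_{j\le b}\psi(u_j)\qquad(b\in[T]).\tag{11}$$

#### II.5.3 Solving the inequality

Taking $b=T$ and using $\psi\le1$ gives $T\ge(1-2\varepsilon)/\kappa$. Since $J\ge nT/4$ and $J\ge n$, this proves the lower bound for $\varepsilon\ge1/8$.

For $\varepsilon<1/8$, put
$$\eta=\max\{\varepsilon,\ e^{1-1/(4\kappa^2)}\},\qquad \Lambda=\sqrt{\log(e/\eta)}.$$
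Then $\kappa\Lambda\le1/2$, and $\eta\le1/8$ because $n$ is large. Also $\psi(u)\le\Lambda\max\{u,\eta\}$ on $[0,1]$.

Let $U_b=2\eta+\kappa\sum_{j\le b}\psi(u_j)$. By (11), $U_b\ge\max\{u_b,\eta\}$, so $U_b-U_{b-1}\le\kappa\Lambda U_b$. It follows that $U_b\le e^{2\kappa\Lambda}U_{b-1}$, and hence
$$1=u_T\le U_T\le2\eta\,e^{2\kappa\Lambda T}.$$
Therefore
$$T\ge\frac{\log(1/(2\eta))}{2\kappa\Lambda}\ge c\sqrt{n\log(1/\eta)}\ge c\min\big\{n,\sqrt{n\log(1/\varepsilon)}\big\}.$$
The lower bound follows from $J\ge nT/4$. ∎
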